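# Superexponential return times under predictive safety filters for input-limited dynamical systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictive safety filter with horizon $N$ always holds a plan that returns the system to a terminal set within $N$ steps. We ask how long the filtered system actually takes to return. We consider smooth, controllable plants with an exact model, whose operating domain is bounded and is limited by the input bounds rather than by the state constraints. The learning algorithm is arbitrary, except that its proposals have a density bounded above and below. After every intervention, the expected return time is at least $\exp(cN\log N)$ and at most $\exp(CN^2)$, and both orders occur. For generic unstable linear plants with $m$ inputs and a convex terminal set, the fraction of overridden proposals tends to one as $N$ grows. If the unstable poles all have modulus $\lambda$, the expected return time is $\lambda^{(1+o(1))mN^2/2}$. The cause is the rule of minimal intervention. For these linear plants we give a filter that accepts the same proposals, differs from the original by an arbitrarily small fixed amount, and returns in expected time at most $(1+o(1))N$.

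## 1 Introduction

Safety filters allow reinforcement learning (RL) to be run on constrained physical systems. The predictive safety filter (PSF) of Wabersich and Zeilinger (2021) accepts a proposed input if it begins a backup plan that reaches a terminal set in $N$ steps. Otherwise it applies the nearest input that has such a plan. Plant and filter form what those authors call the *safe system*, which the learner treats as an unconstrained environment. A longer horizon certifies more inputs, so computation appears to be its only cost.

*Concept:* The backup plan is recomputed at every step and need never be carried out. We therefore ask how long the safe system takes to return to the terminal set while the learner explores. That set typically surrounds the desired operating point, so the return time governs how often a learner without external resets visits the states of interest.

When the input bounds are what limits the system, the nearest certified input uses up the whole horizon. Every intervention then leaves the state exactly $N-1$ steps from the terminal set. A return requires at least $N-1$ consecutive proposals that need no correction.

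*Contributions:* We assume an exact model, a strictly invariant terminal set, and a bounded, controllable operating domain inside the state constraints. The learner's proposals have densities bounded above and below. It may use the entire history and may know the plant.

1. For nonlinear plants, we bound the return time from below by a product. An extension of the horizon that adds volume $v$ to the certified region contributes a factor of order $1/v$. Superexponential growth follows for every plant in the class (Theorem 4.2).
2. For generic unstable linear plants with a convex terminal set, the logarithm of the return time has order $N^2$. We find its leading constant when the unstable poles have equal modulus (Theorem 4.4).
3. For the same linear plants, changing the corrections by at most a fixed $\eta>0$ makes the return time asymptotically optimal, without rejecting any further proposal (Theorem 4.5). For one unstable pole, the dependence on $\eta$ is also optimal to leading order in the exponent (Corollary 4.6).

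*Discussion:* The results concern systems such as a balancing pendulum with limited torque. They do not cover active state constraints, under which the filter itself may steer the state back, or model errors. Proposals with atoms at the input bounds receive only an exponential lower bound, for linear plants (Section 4.5). The leading constant for unstable poles of unequal modulus remains open.

## 2 Related Work

*Learning behind a safety filter:* Oh et al. (2025) prove that a least restrictive filter preserves asymptotic optimality, whichever safe input replaces a rejected one. Our results are compatible with theirs and show that the replacement rule can determine the time scale of exploration.

Krasowski et al. (2023) distinguish projection from replacement by a fail-safe input, and note that projection concentrates exploration on the boundary of the safe input set. Gros et al. (2020) and Markgraf et al. (2026) analyze the effect of projection on learning updates. To our knowledge, none of these works bounds return times as a function of the horizon.

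*Closed-loop effects of minimal intervention:* Barrier function filters can create equilibria and oscillations under deterministic feedback (Mestres et al., 2026; Kiss et al., 2026). Pizarro Bejarano et al. (2023) reduce chattering in a PSF by penalizing corrections over several steps. Applying a backup input after a rejection is standard in model predictive shielding (Bastani, 2021). Our modified filter interpolates between this rule and projection, and our contribution is its return time guarantee.

*Systems with bounded inputs or noise:* Our operating domain is a variant of the control sets of Colonius and Kliemann (2000). We also use the standard description of null controllable regions (Hu and Lin, 2001). Zmarrou and Homburg (2007) study long escape times under bounded noise. Stationary tails of the form $\exp(-c\log^2(1/\delta))$ are known for scalar random maps (Lamb et al., 2024; Tey et al., 2025), and the calculation in Section 4.1 is of that kind. Those results involve neither a filter nor an adaptive learner.

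## 3 Problem Statement

*Notation:* Lebesgue measure is denoted by $\operatorname{vol}$. Inputs carry the Euclidean norm unless stated otherwise, and states carry any fixed norm. Constants never depend on $N$ or the initial state, and they depend on the learner only through its density bounds. The upper and lower *frequencies* of events $E_k$ are the $\limsup$ and $\liminf$ of $t^{-1}\sum_{k<t}\Pr(E_k)$.

Consider
$$x(k+1)=f(x(k),u(k)),$$
with known, continuously differentiable $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$. A trajectory is *admissible* if its states lie in a closed set $\mathbb X$ and its inputs in $\mathbb U=[-1,1]^m$. The terminal set $\mathcal S\subseteq\mathbb X$ is nonempty and compact.

The *level* $\tau(x)$ is the length of a shortest admissible trajectory from $x$ to $\mathcal S$, or $\infty$ if there is none. The sets $\mathcal C_j=\{\tau\le j\}$ are closed, and
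$$\tau(f(x,u))\ge\tau(x)-1\qquad(x\in\mathbb X,\ u\in\mathbb U).\tag{1}$$
The *operating domain* $\mathcal D$ consists of all states on admissible trajectories that start and end in $\mathcal S$. Write $\mathcal D_j=\mathcal D\cap\mathcal C_j$.

**Assumption 3.1.**

(a) Every $x\in\mathcal S$ has an input $u\in\mathbb U$ with $f(x,u)\in\operatorname{int}\mathcal S$.

(b) The closure $\overline{\mathcal D}$ is compact and lies in $\operatorname{int}\mathbb X$.

(c) From every $x\in\mathcal S$, some finite sequence of inputs in $\mathbb U$ leads out of $\mathbb X$.

(d) For some $r$, the derivative of $x(r)$ with respect to $(u(0),\dots,u(r-1))$ has rank $n$ for all $x(0)\in\overline{\mathcal D}$ and all inputs in $\mathbb U$.

Condition (a) holds for the usual ellipsoidal terminal sets. Condition (c) says that a filter is needed, and (d) is controllability of the linearization. The main restriction is (b): recovery becomes impossible before a state constraint is reached.

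For $N\ge2$, the *certified* inputs and the PSF are
$$\mathbb U_N(x)=\{u\in\mathbb U:f(x,u)\in\mathcal C_{N-1}\},\qquad
\pi_N(x,w)\in\operatorname*{argmin}_{u\in\mathbb U_N(x)}\|u-w\|,\tag{2}$$
with any measurable choice of minimizer. By (a), this is the nominal filter of Wabersich and Zeilinger (2021, Section 4.1) with a model that is exact everywhere. It keeps the state in $\mathcal D_{N-1}$ and remains feasible, so their shrinking-horizon fallback is never triggered.

The learner proposes $w(k)\in\mathbb U$. The proposal is *accepted* if $u(k)=w(k)$, and otherwise there is an *intervention*.

**Definition 3.2.** Fix $0<\underline d\le\bar d<\infty$. A learner is *diffuse* if the conditional law of each $w(k)$, given the past and $x(k)$, has a density on $\mathbb U$ with values in $[\underline d,\bar d]$.

An example is a truncated Gaussian with fixed covariance, centered at any history-dependent input in $\mathbb U$. We study the *return time*
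$$T=\min\{k\ge0:x(k)\in\mathcal S\}.$$
Our lower bounds on $T$ use only $\bar d$. Conditioning on the past preserves Definition 3.2, so every estimate stated at time $0$ also applies from any stopping time.

## 4 Return time of the safe system

We explain the mechanism on a scalar system, then treat nonlinear and linear systems, and finally modify the filter. The longer proofs are in the appendix.

### 4.1 Scalar (simplified) case

Let $x^+=2x+u$, $\mathbb X=[-2,2]$ and $\mathcal S=[-\frac12,\frac12]$, with independent uniform proposals. Then $\mathcal D=(-1,1)$ and $\mathcal C_j=\{|x|\le1-2^{-j-1}\}$.

An intervention places the state at an endpoint of $\mathcal C_{N-1}$, say $x(0)=1-2^{-N}$. The margin $y=1-x$ obeys $y^+=2y-(1+u)$, so $y(k)\le2^{k-N}$. Acceptance at time $k$ requires $1+w(k)\le2y(k)$, which has probability at most $2^{k-N}$.

A return before the next intervention needs acceptance at times $0,\dots,N-2$, so its probability is at most $2^{1-N(N+1)/2}$. Each intervention restarts this experiment, and Lemma A.2 gives
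$$\mathbb ET\ge2^{N(N+1)/2-2}.$$
For $N=10$ the state is nine steps from the terminal set, and its expected return time is at least $2^{53}$ steps.

### 4.2 Nonlinear systems

The restart is a general consequence of minimal intervention.

**Lemma 4.1.** *Let Assumption 3.1 hold. If $x\in\mathcal D_{N-1}$ and $u=\pi_N(x,w)\ne w$, then $\tau(f(x,u))=N-1$.*

*Proof.* Suppose that $f(x,u)$ has a plan of length $N-2$. Extend it by one step into $\operatorname{int}\mathcal S$. All its states lie in $\mathcal D\subseteq\operatorname{int}\mathbb X$, so the same inputs form a plan of length $N-1$ for all nearby states. Hence $u+t(w-u)$ is certified for small $t>0$. This input is closer to $w$, a contradiction. ∎

The proof uses only local optimality of $u$.

Let $\Lambda>1$ be a Lipschitz constant of the maps $f(\cdot,u)$, $u\in\mathbb U$, on a neighborhood of $\overline{\mathcal D}$. Denote the volume gained by extending the horizon from $ir$ to $(i+1)r$ by
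$$v_i=\operatorname{vol}(\mathcal D_{(i+1)r}\setminus\mathcal D_{ir}).$$

**Theorem 4.2.** *Let Assumption 3.1 hold. There are constants $c,C>0$ and $i_0$ such that the following holds for the filter (2), all large $N$ and every diffuse learner. From every $x(0)\in\mathcal D$ of level $N-1$, and hence after every intervention,*
$$\mathbb ET\ge\frac12\prod_{i=i_0}^{\lceil(N-1)/r\rceil-2}\frac{c}{v_i},\tag{3}$$
$$\frac Nr\log N-CN\;\le\;\log\mathbb ET\;\le\;\frac m2N^2\log\Lambda+CN\log N.\tag{4}$$
*From every $x(0)\in\mathcal D_{N-1}$, the expected time of the first intervention is at most $C$. For each fixed $j$ and all large $N$, the upper frequency of visits to $\mathcal D_j$ is at most $\exp(-\frac Nr\log N+C_jN)$, with a constant $C_j$.*

The gains $v_i$ are summable, so the factors in (3) tend to infinity. The less an extension of the horizon adds to the certified region, the more it adds to the lower bound. Both orders of growth in (4) occur, as Theorem 4.4 and Section 5.2 show.

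### 4.3 Linear systems

For $f(x,u)=Ax+Bu$, let $z$ be the component of $x$ in the unstable spectral subspace. Write its dynamics as $z^+=Gz+Hu$, and let $h_1,\dots,h_m$ be the columns of $H$.

**Assumption 4.3.** The plant is linear. The matrix $A$ has an eigenvalue outside the unit circle and none on it. The pair $(G^d,h_i)$ is controllable for all $d\ge1$ and all $i$. The set $\mathcal S$ is convex, with $0\in\operatorname{int}\mathcal S$.

The controllability condition is generic. It holds if each $(G,h_i)$ is controllable and no ratio of distinct eigenvalues of $G$ is a root of unity. If $(A,B)$ is controllable as well, Assumption 3.1 holds for a suitable small ellipsoid $\mathcal S$ and any sufficiently large box $\mathbb X$.

Let $\underline\lambda$ and $\bar\lambda$ be the smallest and largest moduli of the eigenvalues of $G$.

**Theorem 4.4.** *Let Assumptions 3.1 and 4.3 hold, and apply the filter (2). As $N\to\infty$, uniformly over diffuse learners and initial states in $\mathcal D$ of level $N-1$,*
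$$\underline\lambda^{\,(1-o(1))mN^2/2}\;\le\;\mathbb ET\;\le\;\bar\lambda^{\,(1+o(1))mN^2/2}.$$
*The upper frequency of accepted proposals tends to zero, uniformly over diffuse learners and initial states in $\mathcal D_{N-1}$.*

The exponents agree for one real unstable pole or one unstable complex pair. In these cases, a diffuse learner that knows the plant has the same leading exponent as uniform noise.

### 4.4 A filter with linear return time

We keep the certified set and change only the treatment of rejected proposals. Fix a tolerance $\eta>0$.

**Algorithm 1 (filter $\pi_N^\eta$).**

1. If $w\in\mathbb U_N(x)$, apply $w$.
2. Otherwise compute $u^{\mathrm p}=\pi_N(x,w)$ and the least-norm element $u^\circ$ of $\mathbb U_{\max\{\tau(x),1\}}(x)$.
3. Apply the point of the segment $[u^{\mathrm p},u^\circ]$ at distance $\min\{\eta,\|u^\circ-u^{\mathrm p}\|\}$ from $u^{\mathrm p}$.

Outside $\mathcal S$, the input $u^\circ$ begins a shortest backup plan. Bisection over the horizon finds it with $O(\log N)$ convex problems. By construction, $\|\pi_N^\eta-\pi_N\|\le\eta$ everywhere.

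**Theorem 4.5.** *Let Assumptions 3.1 and 4.3 hold, and fix $\eta,\varepsilon>0$. There are $K<\infty$ and $c>0$ such that, for all $N\ge2$, all diffuse learners and all $x(0)\in\mathcal D_{N-1}$, Algorithm 1 keeps the state in $\mathcal D_{N-1}$ and*
$$\tau(x(0))\le\mathbb ET\le(1+\varepsilon)\,\tau(x(0))+K.\tag{5}$$
*The lower frequencies of visits to $\mathcal S$ and of accepted proposals are both at least $c$.*

No admissible controller can return in fewer than $\tau(x(0))$ steps, so (5) is asymptotically optimal.

### 4.5 Design parameters

*Tolerance and constraint tightening:* The constant $K$ must grow as $\eta$ decreases. A similar bound applies to the constraint tightening of Wabersich and Zeilinger (2021, Section 4.2) when it is used with an exact model.

**Corollary 4.6.** *Let Assumptions 3.1 and 4.3 hold, let $0<\eta<\frac12$, and put $M=\min\{N,\log(1/\eta)/\log\bar\lambda\}$. Run one of the following filters with a diffuse learner, from a state of $\mathcal D_{N-1}$ at which it is feasible.*

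*(a) Any filter that accepts all certified proposals, and otherwise applies a certified input within distance $\eta$ of $\pi_N(x,w)$.*

*(b) For convex $\mathbb X$, the nearest-input filter with constraints $(1-\epsilon_i)\mathbb X$ and $(1-\epsilon_i)\mathbb U$ at prediction step $i$ and terminal set $(1-\epsilon_N)\mathcal S$, where $0=\epsilon_0\le\dots\le\epsilon_N\le\eta$.*

*After every intervention, the expected return time is at least $\underline\lambda^{\,(1-o(1))mM^2/2}$ as $M\to\infty$.*

*If $G$ is a scalar of modulus $\lambda$, then for fixed $\varepsilon$ and $\eta\to0$, Algorithm 1 satisfies (5) with*
$$\log K=(1+o(1))\,\frac{m\log^2(1/\eta)}{2\log\lambda}.$$
*No family of filters of type (a) satisfies (5) for all $N$ with a smaller leading constant.*

*Exploration law:* The lower bound in Theorem 4.4 uses the learner only through the probability of small boxes at the vertices of $\mathbb U$, in (9) below. Suppose the learner adds independent Gaussian noise of fixed standard deviation $s$ to a bounded mean.

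If it then applies $\tanh$ componentwise, a vertex box of side $\delta$ has probability at most $\exp(-(1-o(1))m\log^2(1/\delta)/(8s^2))$. Substitution in (9) gives
$$\log\mathbb ET\ge(1-o(1))\,\frac{mN^3\log^2\underline\lambda}{24s^2}.$$
If it clips instead, the probability of a small vertex box stays bounded away from one. The same argument then gives only $\mathbb ET\ge e^{cN}$ for large $N$.

## 5 Application to examples

### 5.1 Balancing a pendulum

Take the pendulum of Wabersich and Zeilinger (2021, Section 5.1), with a balancing task in place of their swing-up task. Let $\theta$ be the angle from the upright position and normalize the torque to $|u|\le1$. Then
$$\theta^+=\theta+h\omega,\qquad\omega^+=\gamma\omega+h(a\sin\theta+bu),$$
where $h=0.02$, $a=19.62$, $b=56/3$ and $\gamma=71/75$. Let $\mathbb X=\{|\theta|\le\pi/2\}$, and let $\mathcal S$ be a small ellipse that contracts under a stabilizing linear feedback.

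Assumption 3.1(a) holds by construction. For (c), the input $u=1$ makes $\omega$ positive after one step and then drives $\theta$ past $\pi/2$. For (d), the two-step input Jacobian is triangular with determinant $h^3b^2$.

For (b), put $\theta^*=\arcsin(b/a)\approx72^\circ$. Suppose an admissible trajectory from $\mathcal S$ first exceeds $\theta^*$ at time $k+1$. Then $0\le\theta^*-\theta(k)<h\omega(k)$, and therefore
$$\omega(k+1)\ge(\gamma-h^2a)\,\omega(k)>0.$$
Since $a\sin\theta+bu>0$ on $(\theta^*,\pi/2]$, the trajectory never turns back. By symmetry, $|\theta|\le\theta^*$ on $\mathcal D$, and $\omega$ is bounded because $\gamma<1$.

Theorem 4.2 thus gives an expected return time of at least $(cN)^{N/2}$ after every intervention.

### 5.2 A plant with the slowest possible order of growth

Let
$$x^+=x+\operatorname{sgn}(x)\bigl(1-(1-|x|)^3\bigr)+u,\qquad\mathbb X=[-2,2],\quad\mathcal S=[-\tfrac14,\tfrac14].$$
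Assumption 3.1 holds with $r=1$ and $\mathcal D=(-1,1)$. The sets $\mathcal C_j$ are symmetric intervals.

For $x>\frac14$, the margin $y=1-x$ obeys $y^+=y+y^3-(1+u)$. Each step decreases $y^{-2}$ by at most $2$, so $y^{-2}\le2N$ on $\mathcal C_{N-1}$.

A proposal with $1+w\le y^3/2$ reduces $|x|$, is accepted, and decreases $y^{-2}$ by at least $\frac12$. It cannot overshoot $\mathcal S$, and its probability is at least $\underline d(2N)^{-3/2}/2$. At most $4N$ such proposals in a row lead to $\mathcal S$. The case $x<-\frac14$ is symmetric. Hence $\log\mathbb ET=O(N\log N)$, which matches the order of the lower bound in (4).

## 6 Conclusion

For the input-limited plants considered here, a backup plan of length $N$ coexists with a return time that is superexponential in $N$ under every diffuse learner. The nearest certified input discards all progress made since the previous intervention. For generic unstable linear plants, a fixed bias of the correction toward a shortest plan removes this growth and leaves the set of accepted proposals unchanged.

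## A Appendix

Assumption 3.1 holds throughout. We say that the state reaches a set *unaided* if it gets there in finite time with no intervention on the way.

### A.1 Perturbed plans and restarts

**Lemma A.1.** *There is $c_1\in(0,1]$ with the following properties.*

*(a) Every state within distance $c_1\Lambda^{-j}$ of a point of $\mathcal D_j$ lies in $\mathcal C_{j+1}$.*

*(b) Suppose the filter accepts all certified proposals and $x(0)\in\mathcal D_j$ with $j\le N-1$. With probability at least*
$$p_j=\prod_{i=0}^{j}\underline d\left(\frac{c_1\Lambda^{-i}}{j+1}\right)^m,$$
*the first $j+1$ proposals are accepted and $x(j+1)\in\mathcal S$.*

*Proof.* By compactness, there is $\delta>0$ such that every $x\in\mathcal S$ has a successor whose closed $\delta$-ball lies in $\mathcal S$. Decrease $\delta$ so that the closed $\delta$-neighborhood of $\overline{\mathcal D}$ lies in $\mathbb X$ and the constant $\Lambda$ is valid there. Let $L$ be a Lipschitz constant of $f$ in $u$ on this neighborhood, for the maximum norm.

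Take a plan of length $j$ from $x\in\mathcal D_j$ and extend it by one such step. Perturb its initial state by at most $c_1\Lambda^{-j}$. For $0\le k\le j$, perturb its $k$th input within $\mathbb U$ by at most $\delta_k=c_1\Lambda^{k-j}/(j+1)$ in the maximum norm.

The state deviations obey $e_{k+1}\le\Lambda e_k+L\delta_k$, so $e_k\le c_1(\Lambda+L)$ for $k\le j+1$. Choose $c_1\le\delta/(\Lambda+L)$. Every perturbed plan is then admissible and ends in $\mathcal S$, which proves (a).

Each proposal meets its tolerance $\delta_k$ with conditional probability at least $\underline d\,\delta_k^m$. If proposals $0,\dots,k$ do so, the remaining $j-k\le N-1$ unperturbed inputs complete a plan. By induction, each of these proposals is certified. This proves (b). ∎

The numbers $p_j$ decrease, and $\log(1/p_j)=\frac m2j^2\log\Lambda+O(j\log j)$.

**Lemma A.2.** *Suppose a filter keeps the state in $\mathcal D$ and every intervention leads to level at least $M\ge1$. Suppose that, from level at least $M$, the probability of reaching $\mathcal S$ unaided is always at most $p$. If $\tau(x(0))\ge M$, then $\Pr(T\le t)\le tp$ for all $t$, and $\mathbb ET\ge1/(2p)$.*

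*Proof.* Suppose $T\le t$. Let $k$ be the time just after the last intervention before $T$, or $k=0$ if there is none. Then $k<t$, the level at time $k$ is at least $M$, and $\mathcal S$ is reached unaided from there. A union bound over $k$ gives the first claim. Consequently $\mathbb ET\ge\sum_{t\ge0}(1-tp)_+\ge1/(2p)$. ∎

### A.2 Proof of Theorem 4.2

*Step 1: A density bound.* There is $c_0$ such that, for $x(0)\in\mathcal D_{N-1}$ and every Borel set $E$,
$$\Pr\bigl(\text{no intervention before time }r,\ x(r)\in E\bigr)\le c_0\operatorname{vol}(E).\tag{6}$$
To see this, let $F(x,\mathbf w)$ be the $r$-step map. Near any point of $\overline{\mathcal D}\times\mathbb U^r$, condition (d) allows a splitting $\mathbf w=(\mathbf w',\mathbf w'')$, with $\mathbf w'\in\mathbb R^n$, such that
$$(x,\mathbf w)\mapsto(x,F(x,\mathbf w),\mathbf w'')$$
is injective with Jacobian determinant bounded away from zero. A finite cover and a change of variables at fixed $x$ give $\operatorname{vol}\{\mathbf w\in\mathbb U^r:F(x,\mathbf w)\in E\}\le C\operatorname{vol}(E)$. The first $r$ proposals have joint density at most $\bar d^{\,r}$, which proves (6).

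*Step 2: Unaided descent.* Fix $j\ge0$. The sets $\mathcal D_i$ increase to the bounded set $\mathcal D$, so we can choose $i_0$ with
$$i_0r\ge j,\qquad c_0\operatorname{vol}(\mathcal D\setminus\mathcal D_{i_0r})\le\tfrac12.$$
Let $\tau(x(0))=N-1$ and $I=\lceil(N-1)/r\rceil-2$, so that $(I+1)r<N-1$. Set $t_{I+1}=0$. For $i_0\le i\le I$, let $t_i$ be the first multiple of $r$ at which the level is at most $(i+1)r$.

If $t_i$ is finite, (1) gives
$$x(t_i)\in\mathcal D_{(i+1)r}\setminus\mathcal D_{ir},\qquad t_i>t_{i+1}.$$
Let $E_i$ be the event that $t_i$ is finite and there is no intervention before it. If $\mathcal D_j$ is reached unaided, then $E_{i_0}$ occurs, because the level at the last multiple of $r$ up to that time is less than $j+r$.

Condition on the history up to $t_{i+1}$, on the event $E_{i+1}$. For $E_i$ to occur with $t_i=t_{i+1}+sr$, there must be $s-1$ unfiltered blocks of length $r$ ending in $\mathcal D\setminus\mathcal D_{i_0r}$, followed by one ending in $\mathcal D_{(i+1)r}\setminus\mathcal D_{ir}$. By (6), this has probability at most $2^{1-s}c_0v_i$. Summing over $s\ge1$ gives $2c_0v_i$.

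Put $\ell=I-i_0+1=N/r-O(1)$. Since $\sum_iv_i\le\operatorname{vol}(\mathcal D)$, the inequality of arithmetic and geometric means yields
$$\Pr(\mathcal D_j\text{ is reached unaided})\le\prod_{i=i_0}^{I}2c_0v_i\le\left(\frac{2c_0\operatorname{vol}(\mathcal D)}{\ell}\right)^{\ell}\le e^{-\frac Nr\log N+C_jN}.\tag{7}$$

*Step 3: Return time.* Lemmas 4.1 and A.2, with (7) for $j=0$, give (3) and the lower bound in (4). By Lemma A.1(b), every block of $N$ steps ends in $\mathcal S$ with conditional probability at least $p_{N-1}$. Thus $\mathbb ET\le N/p_{N-1}$, which gives the upper bound. In particular, no $v_i$ in (3) is zero.

*Step 4: Interventions and frequencies.* Start anywhere in $\mathcal D_{N-1}$, with $N>i_0r$. By (6), with probability at least $\frac12$ there is an intervention within $r$ steps or $x(r)\in\mathcal D_{i_0r}$. From that set, Lemma A.1(b) leads to $\mathcal S$ in bounded time with probability bounded below.

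Condition (c), closedness of $\mathbb X$ and compactness of $\mathcal S$ give constants $k_0$ and $\delta'>0$ with the following property. Every $x\in\mathcal S$ has an input sequence of length at most $k_0$ whose $\delta'$-perturbations all lead out of $\mathbb X$. Proposing such a perturbation forces an intervention, and has probability bounded below.

An intervention therefore occurs within a fixed time with a fixed positive probability, from any state. The expected waiting time is at most a constant $C$.

Let $p$ be the right-hand side of (7). After an intervention, $\mathcal D_j$ is visited before the next one with probability at most $p$. Given such a visit, the expected number of visits up to the next intervention is at most $C+1$. There are at most $t$ interventions before time $t$, so
$$\sum_{k<t}\Pr(x(k)\in\mathcal D_j)\le(C+1)(1+tp).$$
Dividing by $t$ completes the proof. ∎

### A.3 Input saturation at high levels

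From now on, Assumption 4.3 also holds. Fix $1<\mu<\underline\lambda$, so that $\|G^{-j}\|\le C\mu^{-j}$. For $0\le j\le\infty$ define
$$Z_j=\Bigl\{-\sum_{k<j}G^{-k-1}Hu(k):u(k)\in\mathbb U\Bigr\},\qquad Z=Z_\infty.$$
These sets are compact and convex, and $Z$ is a neighborhood of $0$ by controllability. For finite $j$, the set $Z_j$ consists of the points that can be steered to $0$ in $j$ steps. Moreover, $Z_{j+i}=Z_j+G^{-j}Z_i$ for $i\le\infty$. Every bounded trajectory has $z(0)\in Z$, so $z\in Z$ for all $x\in\mathcal D$.

**Lemma A.3.** *There are constants $C_1$ and $J\in\mathbb N$ such that:*

*(a) Every trajectory with inputs in $\mathbb U$ that starts and ends in $\mathcal S$ is admissible. Consequently, $\mathbb U_N(x)$ is convex for $x\in\mathcal D$.*

*(b) $(1-\beta)Z\subseteq Z_i$ whenever $C_1\mu^{-i}\le\beta\le1$.*

*(c) For $x\in\mathcal D$, $z\in Z_j$ implies $\tau(x)\le j+J$, and $\tau(x)\le j$ implies $z\in Z_{j+J}$.*

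*Proof.* (a) Scale the trajectory by $t\in[0,1]$. Its endpoints remain in $\mathcal S$ and its inputs in $\mathbb U$. The set of $t$ for which it is admissible is closed and contains $0$. It is also relatively open, because an admissible scaled trajectory lies in $\mathcal D\subseteq\operatorname{int}\mathbb X$. Hence it contains $1$. Thus the state constraints can be dropped from the definition of $\mathbb U_N(x)$, and the remaining constraints are convex.

(b) For a suitable $C_1$ we have $G^{-i}Z\subseteq\beta Z$, and so $Z\subseteq Z_i+\beta Z$. Comparing support functions gives the claim.

(c) The stable component is uniformly bounded on trajectories from $\mathcal S$. Once $z=0$, a bounded number of zero inputs therefore leads to $\mathcal S$. With (a), this proves the first implication.

By compactness, there is $\kappa<1$ such that every state in $\mathcal S$ has a successor in $\kappa\mathcal S$. Its unstable component lies in $\kappa Z$, which by (b) lies in a fixed $Z_i$. This proves the second implication. ∎

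The next proof uses the counting argument behind the cube lemma of Szemerédi (1969).

**Lemma A.4.** *For every $\alpha\in(0,1)$ there are $W\in\mathbb N$ and $c>0$ such that, for every vector $q$, all but at most $\alpha W$ of the indices $0\le j<W$ satisfy $\min_i|q^\top G^jh_i|\ge c\|q\|$.*

*Proof.* Replacing $\alpha$ by $\alpha/m$, it suffices to treat one column $h$ for all large $W$. For $E\subseteq\{0,\dots,W-1\}$, put $V_E=\operatorname{span}\{G^jh:j\in E\}$.

We show by induction on $\ell\le\dim z$ that, for each $\alpha$ and all large $W$, $|E|>\alpha W$ implies $\dim V_E\ge\ell$. The case $\ell=1$ is clear.

For the induction step, the $\binom{|E|}2$ pairs in $E$ have fewer than $W$ distinct differences. So for some $d\ge1$, the set $E'=\{j\in E:j+d\in E\}$ has more than $\alpha^2W/4$ elements. By induction $\dim V_{E'}\ge\ell$, and $V_E\supseteq V_{E'}+G^dV_{E'}$. If this sum is larger than $V_{E'}$, then $\dim V_E\ge\ell+1$. Otherwise $V_{E'}$ is invariant under $G^d$ and contains some $G^jh$. It is then the whole space, by controllability of $(G^d,h)$ and invertibility of $G$.

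Thus, for large $W$, every $E$ with $|E|>\alpha W$ gives a spanning family. Let $c>0$ be the minimum of $\max_{j\in E}|q^\top G^jh|$ over these finitely many $E$ and all unit vectors $q$. The indices violating the asserted inequality cannot form such a set $E$. ∎

A *vertex box* of side $\delta$ is the set of $u\in\mathbb U$ within distance $\delta$ of a vertex of $\mathbb U$ in the maximum norm.

**Lemma A.5.** *Let $\alpha$ and $W$ be as in Lemma A.4. There is $C_2$ with the following property. Let $x(0)\in\mathcal D$ and $b\in\mathbb N$ satisfy $\tau(x(0))>bW+J$. Each block $lW\le k<(l+1)W$, $0\le l<b$, contains at least $(1-\alpha)W$ times, called tight, at which $u(k)$ lies in a vertex box of side*
$$\delta_l=C_2\mu^{-(b-l)W}$$
*for every input sequence in $\mathbb U$ that keeps the state in $\mathcal D$. The tight times and their boxes depend only on $x(0)$ and $b$.*

*Proof.* Put $P=bW$. By Lemma A.3(c), $z(0)\notin Z_P$. The compact convex set of all values of $z(P)$ attainable with inputs in $\mathbb U$ therefore excludes $0$. Choose a unit vector $q$ such that $q^\top z$ is negative on this set. With $s_{k,i}=q^\top G^{P-1-k}h_i$, this means
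$$q^\top G^Pz(0)+\sum_{k<P}\sum_i|s_{k,i}|<0.$$
If the state stays in $\mathcal D$, then $z(P)\in Z$, and hence
$$\sum_{k<P}\sum_i\bigl(|s_{k,i}|-s_{k,i}u_i(k)\bigr)<-q^\top z(P)\le C.\tag{8}$$
Every summand is nonnegative, so $|u_i(k)-\operatorname{sgn}s_{k,i}|\le C/|s_{k,i}|$ whenever $s_{k,i}\ne0$.

For block $l$, apply Lemma A.4 to $(G^\top)^{(b-l-1)W}q$. This vector has norm at least $c\mu^{(b-l-1)W}$, which gives the claim. ∎

### A.4 Proof of Theorem 4.4

Every $\Lambda>\bar\lambda$ bounds the operator norm of $A$ in a suitable state norm. The upper bound therefore follows from (4).

For the lower bound, consider any filter that keeps the state in $\mathcal D$, and let $\tau(x(0))\ge M$. Take the largest $b$ with $bW+J<M$. By (1), an unaided return requires acceptance of the first $bW$ proposals.

Let $\psi(\delta)\le1$ bound the conditional probability that a proposal lies in a given vertex box of side $\delta$. Lemma A.5 gives
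$$\Pr(\mathcal S\text{ is reached unaided})\le\prod_{l<b}\psi(\delta_l)^{(1-\alpha)W}.\tag{9}$$
With $\psi(\delta)=\min\{1,\bar d\delta^m\}$, the logarithm of the right-hand side is at most
$$-(1-\alpha)\frac m2M^2\log\mu+O(M).$$
Since $\alpha>0$ and $\mu<\underline\lambda$ are arbitrary,
$$\Pr(\mathcal S\text{ is reached unaided})\le\underline\lambda^{-(1-o(1))mM^2/2}.\tag{10}$$
Lemmas 4.1 and A.2, with $M=N-1$, now give the lower bound.

For the last assertion, fix $b$ such that $\bar d\delta_0^m\le\alpha$, and put $j_0=bW+J$. From any level above $j_0$, the expected number of acceptances in the next $W$ steps is at most $2\alpha W$. Averaging over starting times bounds the upper frequency of acceptance by $2\alpha$ plus the upper frequency of visits to $\mathcal D_{j_0}$. The latter tends to zero by Theorem 4.2, and $\alpha$ is arbitrary. ∎

### A.5 Proof of Theorem 4.5

Both $u^{\mathrm p}$ and $u^\circ$ lie in the convex set $\mathbb U_N(x)$, so the state remains in $\mathcal D_{N-1}$. The lower bound in (5) follows from (1). Define
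$$\xi_k=\tau(x(k+1))-\tau(x(k))+1\ge0.$$
If $x(k)\notin\mathcal S$ and $u^\circ$ is applied, then $\xi_k=0$.

*Step 1: Bounded second moments.* Suppose that
$$u=\beta u^\circ+(1-\beta)u',\qquad u'\in\mathbb U_N(x),\quad C_1\mu^{-i}\le\beta\le1.$$
Put $t=\tau(x)+J$. The unstable component of the successor under $u^\circ$ lies in $Z_t$. Under $u'$ it lies in $Z=Z_t+G^{-t}Z$. By convexity and Lemma A.3(b), under $u$ it lies in
$$Z_t+G^{-t}(1-\beta)Z\subseteq Z_{t+i}.$$
Lemma A.3(c) then gives $\xi_k\le2J+1+i$.

After a rejection, the applied input has this form with $\beta\ge\min\{1,\eta/(2\sqrt m)\}$, so $\xi_k$ is bounded.

For accepted proposals, take $\beta=C_1\mu^{-i}\le1$. The part of $\mathbb U_N(x)$ outside $\beta u^\circ+(1-\beta)\mathbb U_N(x)$ has volume at most $m2^m\beta$. Acceptance with $\xi_k>2J+1+i$ therefore has conditional probability at most $C\mu^{-i}$. Together,
$$\mathbb E[\xi_k^2\mid\text{past}]\le V,\tag{11}$$
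where $V$ is independent of $N$, and $V=O(\log^2(1/\eta))$ as $\eta\to0$.

*Step 2: Descent from high levels.* Choose $\alpha\in(0,1)$ with $\sqrt{2\alpha V}\le\varepsilon/(1+\varepsilon)$, and take $W$ from Lemma A.4. Choose $b$ so large that
$$\sqrt m\,\delta_0\le\eta,\qquad\bar d\,\delta_0^m\le\alpha,\tag{12}$$
and put $j_0=bW+J$. Let $\tau(x(0))>j_0$. By (1), the state stays outside $\mathcal S$ for the next $W$ steps.

Every certified input can be continued by inputs that keep the state in $\mathcal D$. At a tight time $k<W$, Lemma A.5 therefore places all of $\mathbb U_N(x(k))$ in one vertex box of side $\delta_0$. By (12), acceptance has probability at most $\alpha$, and after a rejection the algorithm applies $u^\circ$. Thus $\sum_{k<W}\Pr(\xi_k\ne0)\le2\alpha W$.

The Cauchy–Schwarz inequality and (11) give $\mathbb E\sum_{k<W}\xi_k\le W\sqrt{2\alpha V}$. Hence
$$\mathbb E\,\tau(x(W))\le\tau(x(0))-\frac W{1+\varepsilon}.$$
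Apply this inequality at multiples of $W$ until the level is at most $j_0$. Levels are nonnegative, so optional stopping bounds the expected time to reach $\mathcal D_{j_0}$ by $(1+\varepsilon)\tau(x(0))$.

*Step 3: Return from low levels.* Starting in $\mathcal D_{j_0}$, define a round as $j_0+1$ steps followed by the wait until the state is again in $\mathcal D_{j_0}$. By (11) and Step 2, each round has conditional expected length at most
$$R=(j_0+1)\bigl(1+(1+\varepsilon)(1+\sqrt V)\bigr).$$
By Lemma A.1(b), applied with $j$ equal to the current level, each round visits $\mathcal S$ with conditional probability at least $p_{j_0}$. This proves (5) with $K=R/p_{j_0}$.

*Step 4: Frequencies.* By (5) and (11), the conditional expected time from one visit to $\mathcal S$ until the next is at most a constant $K'$. The initial wait and the gaps that begin before time $t$ cover $[0,t)$, so
$$t\le\mathbb ET+K'\sum_{k<t}\Pr(x(k)\in\mathcal S).$$
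The lower frequency of visits is therefore at least $1/K'$. At each visit, the proposal is accepted with probability at least $p_0$. ∎

### A.6 Proof of Corollary 4.6

Fix $\Lambda>\bar\lambda$ and a corresponding state norm. We claim that, for a constant $c>0$, no intervention leads into $\mathcal D_j$ when
$$j\le N-3,\qquad\eta\le c\Lambda^{-j}.$$

In case (a), the successor under $\pi_N$ would lie within $L\eta$ of a point of $\mathcal D_j$. By Lemma A.1(a), it would have level at most $N-2$, contradicting Lemma 4.1.

In case (b), the filter remains feasible. Indeed, a shifted plan can be extended by scaling a step from $\mathcal S$ to $\mathcal S$ by $1-\epsilon_N$. Scaling admissible plans also shows that the set of permitted successors contains $(1-\eta)\mathcal C_{N-1}$.

For $y\in\mathcal D_j$ and small enough $c$, the point $y/(1-\eta)$ lies within $c_1\Lambda^{-j}/2$ of $y$. It is thus interior to $\mathcal C_{N-1}$, so $y$ is interior to the set of permitted successors. Since $\epsilon_0=0$, the argument of Lemma 4.1 excludes an intervention leading to $y$.

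Every intervention therefore leads to level at least $\min\{N,\log(1/\eta)/\log\Lambda\}-O(1)$. Apply (10) and Lemma A.2, and let $\Lambda$ decrease to $\bar\lambda$. This proves the first assertion.

In case (a), the same bound holds from an initial state of level $N-1$. For scalar $G$, taking $N=\lceil\log(1/\eta)/\log\lambda\rceil$ gives the stated lower bound on any $K$ that is valid for all $N$.

Finally, for scalar $G$, Lemma A.4 holds with $W=1$ and a constant independent of $\alpha$. In Section A.5 we may take $\alpha$ of order $\log^{-2}(1/\eta)$. For small $\eta$, condition (12) then holds with
$$j_0=\frac{\log(1/\eta)}{\log\mu}+O(1).$$
The quantity $R$ is polynomial in $j_0$, so $\log K\le\frac m2j_0^2\log\Lambda+O(j_0\log j_0)$. Letting $\mu$ and $\Lambda$ tend to $\lambda$ gives the matching upper bound. ∎
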